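# A Short Proof of the Jacobian Margin and Generalization Bounds for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sokolić, Giryes, Sapiro and Rodrigues bounded the classification margin of a deep neural network in terms of its Jacobian matrix near the training samples, and deduced a generalization bound independent of depth and width. We prove both results from first principles. The margin bound follows from Rolle's argument and the pigeonhole principle, which handle ReLUs and max-pooling without integration or non-smooth calculus. The generalization bound follows from one union bound, without algorithmic robustness or multinomial concentration, and its rate improves from $m^{-1/2}$ to $m^{-1}$. The original statements contain a factor-of-two normalization error. We prove them with the sharp margin constant, and also give the cases in which the printed constants can be recovered.

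## I. Introduction

A deep neural network (DNN) is trained to separate classes at its output, whereas its stability under perturbations depends on their separation at its input. Sokolić et al. [1] relate the two through the network's Jacobian matrix (JM). Their main result has a deterministic part and a probabilistic part. Theorem 4 of [1] gives four lower bounds on the input margin, the strongest of which involves the JM only near a training sample. Corollary 3 of [1] turns each of them into a bound on the generalization error (GE).

Short proofs of the deterministic part are known in special cases. Hein and Andriushchenko [2, Theorem 2.1] obtain a local bound by integrating the gradient along a segment, assuming that the classifier is continuously differentiable. Tsuzuku et al. [3, Proposition 1] allow ReLUs but use a global Lipschitz constant, estimated layer by layer as in [4].

The local bound for non-smooth networks needs a further argument. The work in [1] appeals to the fact that the points of non-differentiability form a null set, but a segment can lie inside a null set. Bolte and Pauwels [5, Proposition 2] justify integration along every segment through the rigidity of log-exp functions. Jordan and Dimakis [6] work with Clarke's generalized Jacobian, which they identify with the chain rule for networks in general position.

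For the probabilistic part, [1] invokes the robustness theorem of Xu and Mannor [7], which rests on the Bretagnolle–Huber–Carol inequality. Kawaguchi et al. [8] refine that theorem through stronger multinomial inequalities. Bounds for Lipschitz classifiers can also be obtained from the fat-shattering dimension [9].

### A. Contributions

We give a self-contained proof of both parts. The simplest earlier route to the full result that we know combines [2], [5] and [7]. The table shows what is removed from it.

| Step | Earlier route | This paper |
|---|---|---|
| From the JM to distances | Establish an integral formula for non-smooth networks, then bound the integrand | Minimize one continuous function on $[0,1]$ |
| From the margin to the GE | Build a partition, verify robustness, decompose the risk, apply multinomial concentration | Note that all errors lie in empty cells, and take a union bound |

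The shorter proof also gives a stronger GE bound, of order $1/m$.

The statements in [1] cannot be proved literally, because their score is twice as large as their proof permits. We correct this and make two conventions precise. Section V-A gives counterexamples showing why each change is needed.

The ingredients are classical, and our contribution is to show that they suffice. Lipschitz bounds for continuous selections of finitely many maps go back to Hager [10]; see also [11]. The description of the JM by frozen branches is that of [5]. The comparison of two output coordinates is used in [1]–[3]. For smooth networks our deterministic part is essentially the argument of [2], so the saving there concerns ReLUs and max-pooling.

The union bound is the Occam argument of Blumer et al. [12], applied to the cells used in [7]. The quantity it controls is a missing mass. Berend and Kontorovich [13, Section 4] study its expectation in metric spaces, where the rate $1/m$ already appears.

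### B. Paper organization

Section II sets up the problem and treats general large margin classifiers. Section III states two properties of the JM, and Section IV states the main result. Section V discusses the corrections and other architectures, and Section VI concludes. All proofs are in the Appendix.

### C. Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $\mathbf e_j$, the segment joining two points is $[\mathbf x,\mathbf x']$, and $\operatorname{conv}$ denotes the convex hull. The least number of closed Euclidean balls of radius $\rho$ that cover $\mathcal X$ is $\mathcal N(\mathcal X;\rho)$. Logarithms are natural, $\inf\emptyset=\infty$, and $c/0=\infty$ for $c>0$.

## II. Problem Statement

### A. The Classification Problem and Its GE

Let $\mathcal X\subseteq\mathbb R^N$ and $\mathcal Y=\{1,\dots,N_{\mathcal Y}\}$, with $N_{\mathcal Y}\ge2$. The training samples $s_i=(\mathbf x_i,y_i)$, $i=1,\dots,m$, are independent draws from a Borel distribution $P$ on $\mathcal X\times\mathcal Y$. For a measurable classifier $g$, put

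$$
\mathrm{GE}(g)=\Big|P\{g(\mathbf x)\ne y\}-\frac1m\#\{i:g(\mathbf x_i)\ne y_i\}\Big|.
$$

### B. Large Margin Classifiers

**Definition 1 (Classification margin).** The margin of $s_i$ is

$$
\gamma^d(s_i)=\inf\{\|\mathbf x-\mathbf x_i\|_2:\ \mathbf x\in\mathcal X,\ g(\mathbf x)\ne y_i\}.
$$

**Theorem 1.** *Fix $\gamma>0$ and $\delta\in(0,1)$, and suppose that $K=N_{\mathcal Y}\,\mathcal N(\mathcal X;\gamma/2)$ is finite. With probability at least $1-\delta$, every classifier with $\gamma^d(s_i)>\gamma$ for all $i$ satisfies*

$$
\mathrm{GE}(g)\le\frac{K\log2+\log(1/\delta)}{m}.\tag{1}
$$

*Proof:* See Appendix A.

### C. Deep Neural Network Classifier

A DNN $f:\mathbb R^N\to\mathbb R^{N_{\mathcal Y}}$ defines the classifier $g(\mathbf x)=\arg\max_j(f(\mathbf x))_j$, with any fixed rule for ties. As in [1], $f$ is a composition of layers of two kinds:

1. An affine map $\mathbf z\mapsto\mathbf W_l\mathbf z+\mathbf b_l$, possibly followed by a coordinatewise ReLU, sigmoid or hyperbolic tangent, or, in the last layer, by the softmax.
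2. Down-sampling, average pooling or max-pooling over disjoint regions.

We take $f$ to be continuous. This is automatic when max-pooling returns the largest entry of each region (see Section V-A).

The *pattern* $a(\mathbf x)$ of an input records which ReLUs receive a positive argument and which entry each max-pooling region selects. There are finitely many patterns. Given a pattern $a$, replace each ReLU by the identity or by zero, and each max-pooling by a fixed selection, as $a$ prescribes. The result is a smooth map $f_a$ on all of $\mathbb R^N$, with Jacobian $\mathbf J_a$. Then

$$
f(\mathbf x)=f_{a(\mathbf x)}(\mathbf x),\qquad \mathbf J(\mathbf x):=\mathbf J_{a(\mathbf x)}(\mathbf x).\tag{2}
$$

This $\mathbf J$ is the JM of [1]: the product of the layer Jacobians, with the derivative of the ReLU at zero set to zero. For $\mathcal A\subseteq\mathbb R^N$ we write

$$
\Lambda(\mathcal A)=\sup_{\mathbf x\in\mathcal A}\|\mathbf J(\mathbf x)\|_2 .
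$$

## III. Geometrical Properties of Deep Neural Networks

The JM need not be the derivative of $f$, even where that derivative exists. For instance, $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)=x$ has JM equal to zero at the origin. The mean value inequality nevertheless holds on every segment.

**Lemma 1.** *For all $\mathbf x,\mathbf x'\in\mathbb R^N$,*

$$
\|f(\mathbf x)-f(\mathbf x')\|_2\le\Lambda([\mathbf x,\mathbf x'])\,\|\mathbf x-\mathbf x'\|_2 .
$$

*Proof:* See Appendix B.

The second property is the standard layerwise estimate. The softmax constant $1/2$ in it is also known; see, e.g., [14].

**Lemma 2.** *We have $\Lambda(\mathbb R^N)\le\prod_l\|\mathbf W_l\|_2$. If the last layer is a softmax layer, the right side may be halved.*

*Proof:* See Appendix C.

## IV. Generalization Error of a Deep Neural Network Classifier

**Definition 2 (Score).** The score of $s_i$ is

$$
o(s_i)=\min_{j\ne y_i}\frac{(\mathbf e_{y_i}-\mathbf e_j)^Tf(\mathbf x_i)}{\sqrt2}.\tag{3}
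$$

The next two statements are Theorem 4 and Corollary 3 of [1], with this normalization of the score.

**Theorem 2.** *Suppose that $o(s_i)>0$, and let*

$$
\mathcal B_i=\{\mathbf x\in\operatorname{conv}(\mathcal X):\|\mathbf x-\mathbf x_i\|_2\le\gamma^d(s_i)\}.
$$

*Then*

$$
\gamma^d(s_i)\ \ge\ \frac{o(s_i)}{\Lambda(\mathcal B_i)}\ \ge\ \frac{o(s_i)}{\Lambda(\operatorname{conv}(\mathcal X))}\ \ge\ \frac{o(s_i)}{\prod_l\|\mathbf W_l\|_2}\ \ge\ \frac{o(s_i)}{\prod_l\|\mathbf W_l\|_F}.\tag{4}
$$

*If the last layer is a softmax layer, the last two fractions may be doubled.*

*Proof:* See Appendix D.

Denote the four fractions in (4), from left to right, by $\gamma_1^d(s_i),\dots,\gamma_4^d(s_i)$.

**Corollary 1.** *Fix $\gamma>0$ and $\delta\in(0,1)$. Suppose that $\mathcal N(\mathcal X;\rho)\le(C_M/\rho)^k$ at $\rho=\gamma/2$, as in the $k$-dimensional manifold model of [1], and put*

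$$
A=\log(2)\,N_{\mathcal Y}\,(2C_M/\gamma)^k .
$$

*With probability at least $1-\delta$, every DNN with $\min_i\gamma_b^d(s_i)>\gamma$ for some $b\in\{1,2,3,4\}$ satisfies*

$$
\mathrm{GE}(g)\le\min\Big\{1,\frac{A+\log(1/\delta)}m\Big\}\le\sqrt{\frac{2A}m}+\sqrt{\frac{2\log(1/\delta)}m}.\tag{5}
$$

*Proof:* See Appendix E.

The rightmost expression in (5) is exactly the bound of [1]. The same event serves for networks of every depth and width.

## V. Discussion

### A. Relation to the Printed Statements

Nothing in this subsection is used in the proofs.

*1) The normalization.* The score in [1] has $\sqrt2$ in the numerator, so it equals $2o(s_i)$. The proof there treats $\sqrt2(\mathbf e_{y_i}-\mathbf e_j)$ as a unit vector, but its length is $2$.

Take $\mathcal X=[-1,1]$, $f(x)=(x,-x)^T$ and $s_i=(1,1)$. The margin is $1$, while

$$
o(s_i)=\|\mathbf J\|_2=\|\mathbf W_1\|_2=\|\mathbf W_1\|_F=\sqrt2 .
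$$

Equality holds throughout (4), so its constant is sharp. The printed theorem would give $1\ge2$.

A softmax does not rescue the first two printed bounds. If we append one to this example, the gap between the outputs is $\tanh x$ and $\Lambda(\mathcal B_i)=\Lambda(\mathcal X)=1/\sqrt2$. Both printed bounds then equal $2\tanh1>1$.

*2) When the printed constants hold.* For softmax networks and $b\in\{3,4\}$, the last sentence of Theorem 2 gives the printed margin bounds. The printed GE bounds then follow as in Appendix E.

In the remaining cases the printed hypothesis reads $\min_i\gamma_b^d(s_i)>\gamma/2$. Using the covering inequality at radius $\gamma/4$, Corollary 1 gives

$$
\mathrm{GE}(g)\le\min\Big\{1,\frac{2^kA+\log(1/\delta)}m\Big\}\le\frac{2^kA}m+\sqrt{\frac{\log(1/\delta)}m}.
$$

This implies the printed GE bound whenever $m\ge2^{2k-1}A$.

Some such restriction is necessary under the covering inequality, which is the only property of the manifold that [1] uses. Let $N=1000$, $m=100$, $N_{\mathcal Y}=2$ and $\mathcal X=\{\mathbf0,\mathbf e_1,\dots,\mathbf e_N\}$, and let $P$ be uniform on the pairs $(\mathbf e_j,1)$. One ball covers $\mathcal X$ when $\rho\ge1$, and $1001$ balls always do. Hence the covering inequality holds for all $0<\rho\le C_M$, with $C_M=1.05$ and $k=1000$.

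Let $I$ be the set of observed indices, and put

$$
f=(h,-h)^T,\qquad h(\mathbf x)=\max_{j\in I}(\mathbf x)_j-\max_{j\notin I}(\mathbf x)_j+\tfrac12 .
$$

This is a max-pooling layer followed by an affine layer whose matrix has spectral and Frobenius norm $2$. At each training sample $h=3/2$, so all four printed margin bounds equal $3/\sqrt2>2.1$. For $\gamma=2.1$ and $\delta=1/2$, the printed GE bound is below $0.29$. Yet $h=-1/2$ at every unobserved $\mathbf e_j$, so $\mathrm{GE}(g)\ge0.9$ for every training set.

*3) The neighbourhood.* The first supremum in [1] does not specify the set in which the ball is taken. We take it in $\operatorname{conv}(\mathcal X)$. For the full Euclidean ball, the first inequality of (4) follows from ours, but the second can fail. In the linear example above, replacing $x$ by $x+\mathrm{ReLU}(x-3/2)$ doubles $\Lambda([0,2])$ and leaves $\Lambda(\mathcal X)$ unchanged. For margins measured in the whole space, apply Theorem 2 with $\mathcal X=\mathbb R^N$.

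*4) Max-pooling.* In [1], max-pooling returns the entry of largest absolute value. On non-negative inputs, such as the outputs of ReLUs or sigmoids, this is the usual maximum. More generally, our proofs cover this rule whenever $f$ is continuous.

Without continuity, (4) fails with any constant. Pool the two coordinates of $\mathbb R^2$ to a value $z$ by this rule, and output $(z,-z)^T$. At $(1,\eta-1)$ with label $1$ and $0<\eta<1/2$, the score and $\Lambda(\mathbb R^2)$ both equal $\sqrt2$. However, the point $(1-2\eta,\eta-1)$ has class $2$, so the margin is at most $2\eta$.

### B. Beyond Feed Forward DNN

Lemma 1 uses only the continuity of $f$ and the representation (2) by finitely many $C^1$ maps. The same is true of the first two inequalities in (4). Indeed, in Appendix D one may replace $\mathbb R^N$ by the closed ball of radius $r+1$ about $\mathbf x_i$, on which every $\mathbf J_a$ is bounded. The cases $b=1,2$ therefore cover residual networks, overlapping pooling regions and arbitrary $C^1$ non-linearities.

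## VI. Conclusion

The corrected margin and GE bounds of [1] follow from two finiteness facts. A network has finitely many patterns, so Rolle's argument applies to its JM. A finite cover has finitely many unions of cells, so the training set is unlikely to miss any union of large probability.

## Appendix

### A. Proof of Theorem 1

Let $\varepsilon$ be the right side of (1). We may assume $\varepsilon<1$. Fix a cover of $\mathcal X$ by $\mathcal N(\mathcal X;\gamma/2)$ balls $\mathcal C$ of radius $\gamma/2$, and call the $K$ sets $(\mathcal C\cap\mathcal X)\times\{y\}$ *cells*. Let $\mathcal U$ be the union of the cells that contain no training sample.

If $(\mathbf x,y)$ shares a cell with $s_i$, then $y=y_i$ and $\|\mathbf x-\mathbf x_i\|_2\le\gamma<\gamma^d(s_i)$, so $g(\mathbf x)=y$. Thus $g$ has no training errors and all its errors lie in $\mathcal U$. This gives $\mathrm{GE}(g)\le P(\mathcal U)$.

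There are at most $2^K$ unions of cells. A fixed union of probability greater than $\varepsilon$ is missed by all $m$ samples with probability at most $(1-\varepsilon)^m$. Therefore

$$
\Pr\{P(\mathcal U)>\varepsilon\}\le2^Ke^{-m\varepsilon}=\delta.\qquad\blacksquare
$$

### B. Proof of Lemma 1

Let $D=\|f(\mathbf x)-f(\mathbf x')\|_2$, and choose a unit vector $\mathbf v$ with $\mathbf v^T(f(\mathbf x)-f(\mathbf x'))=D$. Put $c(t)=\mathbf x+t(\mathbf x'-\mathbf x)$. The continuous function $\mathbf v^Tf(c(t))+tD$ takes equal values at $0$ and $1$, so it attains its minimum over $[0,1]$ at some $\tau>0$.

There are finitely many patterns, so we can choose a strictly increasing sequence $t_n\to\tau$ in $[0,\tau)$ such that all the points $c(t_n)$ have the same pattern $a$. At these points $f=f_a$ and $\mathbf J=\mathbf J_a$. By continuity, $f=f_a$ at $c(\tau)$ too. The minimality of $\tau$ now gives

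$$
D\le\mathbf v^T\,\frac{f_a(c(t_n))-f_a(c(\tau))}{\tau-t_n}.
$$

Let $n\to\infty$. Since $f_a$ is $C^1$,

$$
D\le\mathbf v^T\mathbf J_a(c(\tau))(\mathbf x-\mathbf x')=\lim_{n\to\infty}\mathbf v^T\mathbf J(c(t_n))(\mathbf x-\mathbf x')\le\Lambda([\mathbf x,\mathbf x'])\,\|\mathbf x-\mathbf x'\|_2.\qquad\blacksquare
$$

### C. Proof of Lemma 2

The JM is a product of the matrices $\mathbf W_l$ and of factors of three other types. By submultiplicativity it suffices to bound the spectral norms of these factors.

- A coordinatewise non-linearity contributes a diagonal matrix with entries in $[0,1]$. Its norm is at most $1$.
- A pooling layer contributes a matrix whose rows have disjoint supports and length at most $1$. Its norm is at most $1$.
- A softmax with output $\mathbf p$ contributes the symmetric matrix $\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^T$. Its quadratic form at $\mathbf u$ is the variance of $u_j$ when $j$ has law $\mathbf p$. The variance is non-negative and at most the mean square distance from the midpoint of the range, hence at most $(\max_ju_j-\min_ju_j)^2/4\le\|\mathbf u\|_2^2/2$. The norm is therefore at most $1/2$. $\blacksquare$

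### D. Proof of Theorem 2

The last three inequalities and the softmax refinement follow from $\mathcal B_i\subseteq\operatorname{conv}(\mathcal X)$, Lemma 2 and $\|\mathbf W\|_2\le\|\mathbf W\|_F$.

For the first inequality we may assume that $r=\gamma^d(s_i)$ is finite. Let $\mathbf x\in\mathcal X$ have $g(\mathbf x)=j\ne y_i$. The unit vector $\mathbf v=(\mathbf e_{y_i}-\mathbf e_j)/\sqrt2$ satisfies $\mathbf v^Tf(\mathbf x_i)\ge o(s_i)$ and $\mathbf v^Tf(\mathbf x)\le0$. The segment $[\mathbf x_i,\mathbf x]$ has length at least $r$, and its initial part of length $r$ lies in $\mathcal B_i$. Applying Lemma 1 to that part and to the remainder,

$$
o(s_i)\le\|f(\mathbf x_i)-f(\mathbf x)\|_2\le\Lambda(\mathcal B_i)\,r+\Lambda(\mathbb R^N)\big(\|\mathbf x-\mathbf x_i\|_2-r\big).
$$

By Lemma 2, $\Lambda(\mathbb R^N)$ is finite. Taking the infimum over such $\mathbf x$ gives $o(s_i)\le\Lambda(\mathcal B_i)\,r$. $\blacksquare$

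### E. Proof of Corollary 1

By Theorem 2 all margins exceed $\gamma$. Since $K\log2\le A$ and $\mathrm{GE}(g)\le1$, Theorem 1 gives the first inequality of (5). The second follows from $\min\{1,s+t\}\le\sqrt{s+t}\le\sqrt s+\sqrt t$ for $s,t\ge0$. $\blacksquare$
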